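\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cc}{CCdim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pred}{pred}

\title{Stable Medians and the Convex Calibration Dimension\\ of Hierarchical Classification}
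\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical classifiers are commonly trained with convex surrogate losses, and the known bounds on the number of outputs needed for consistency grow with the taxonomy. We show that this growth is unnecessary. Let the taxonomy be any directed acyclic graph, and let $k$ be the largest number of pairwise incomparable classes in one label. Then the weighted symmetric-difference loss has a convex calibrated surrogate with $12k^2+2k$ outputs, whatever the size, depth or degree of the taxonomy. At least $k$ outputs are necessary when partial labels are allowed. For tree-shaped taxonomies $4k$ outputs suffice, so four suffice for the tree-distance loss on every tree. For any label set defined by pairwise constraints, the optimal dimension lies between the VC dimension and a constant times its square. This fails for constraints on triples. The construction uses the stability of medians under perturbation to combine a sequence of adaptive median computations into one convex loss.
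\end{abstract}

\section{Introduction}

A standard way to learn with a discrete loss is to fit a function with values in $\R^d$ under a convex surrogate loss and then decode its output. The surrogate is \emph{calibrated} if minimizing it leads to Bayes-optimal decisions for every distribution. The least $d$ that allows this is the \emph{convex calibration dimension} of the loss \citep{RA16}. It counts the real-valued functions that a consistent convex method has to learn.

In hierarchical classification the classes form a taxonomy, and an instance that belongs to a class also belongs to its ancestors. For a tree with $N$ nodes and the tree-distance loss, the constructions of \citet{RTA15,RTA18} give dimension $O(\min\{N,H\log N\})$, where $H$ is the depth. When classes may have several parents, the best general bound we know of is the rank bound of \citet{RA16}, which can be as large as $N$. It has remained open whether the dimension must grow with the taxonomy.

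We show that it need not. The idea comes from the analysis of boosting by \citet{QG26}. They observe that a geometric median is \emph{stable}: a region that carries enough weight traps the median, and with an extra margin $\gamma$ it does so even after a perturbation. They use this to aggregate weak predictors. We use it to make a loss convex.

Suppose that we want to compute one median, and then a second median of a quantity that depends on the first. The sum of the two objectives is usually not convex. It becomes convex if we add a little curvature to the first objective and give the second a much smaller weight. These changes move the first median, but stability keeps it in the heavy region it was meant to find. Hence one convex loss can carry out an adaptive search, at a cost of one dimension per step. The rest of the work is to find all likely classes in a number of steps that does not depend on $N$.

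\paragraph{Contributions.}
Let $k$ be the largest number of pairwise incomparable classes in a label.
\begin{itemize}
\item \textbf{A calibration guarantee for every taxonomy.}
\begin{itemize}
\item The convex calibration dimension is at most $12k^2+2k$ (Theorem~\ref{thm:main}).
\item It is at least $k$ when partial labels are allowed. A family of such problems therefore has bounded dimension if and only if $k$ is bounded.
\end{itemize}
\item \textbf{Results for specific hierarchies.}
\begin{itemize}
\item For tree-shaped taxonomies the upper bound improves to $4k$, which is optimal up to a factor of four. The tree-distance loss has dimension at most $4$. The Robinson--Foulds loss on phylogenies of $m$ species has dimension $\Theta(m)$, although its rank is exponential in $m$.
\item For label sets defined by pairwise constraints, including all median graphs, the VC dimension determines the calibration dimension up to a square. With constraints on triples, VC dimension two is compatible with calibration dimension $\Omega(N^{1/6})$.
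\end{itemize}
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:surrogate} builds convex surrogates from stable medians. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:specific} treats trees and constrained label sets.

\section{Related Work}
\label{sec:related}

\paragraph{Convex calibration dimension.}
\citet{RA16} introduced this dimension. They bounded it above by the affine dimension of the loss matrix and below by the local geometry of the decision regions. \citet{FFW21} recast the lower bound in terms of flats, and our lower bounds use that method. \citet{FFW20,FFW24} study the subclass of polyhedral embeddings. Recently \citet{Z26a,Z26b} determined the order of the dimension for the multi-label $F_1$ and Jaccard losses. Another line of work lowers the dimension by giving up consistency on some distributions \citep{SLO18,NWKF24}. Our surrogates are calibrated for all distributions.

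\paragraph{Hierarchical classification.}
The tree-distance loss is a standard criterion \citep{DKS04}. \citet{RTA15} showed that its Bayes rule selects the deepest node whose subtree has probability above $1/2$. They reduce the problem to one instance of classification with a reject option per level, and each instance has a surrogate of logarithmic dimension \citep{RTA18}. Label sets with both implications and exclusions appear in \citet{Deng14}. The corresponding metric spaces are median graphs \citep{BC08}. Median graphs of bounded cube dimension need not embed isometrically in a product of boundedly many trees \citep{CH13}, so a bound for them does not follow by combining tree-distance surrogates.

\paragraph{Median stability and other borrowed ideas.}
The stability principle and the use of a margin $\gamma$ are taken from \citet{QG26}, who build on \citet{K03} and \citet{M15}. They do not consider the dimension of surrogates. It is folklore in the study of data streams that evenly spaced quantiles meet every heavy interval, and our search is related to finding hierarchical heavy hitters \citep{CKMS03}. Estimating one statistic given another is known as conditional elicitation. In general it does not yield an exact joint loss \citep{FZ16}, which is why stability is needed here. The last step of our main proof adapts the colored covers of dimension theory \citep{O65}.

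\section{Preliminaries}
\label{sec:prelim}

A \emph{taxonomy} is a partial order $\preceq$ on the classes $[N]=\{1,\dots,N\}$, where $g\preceq h$ means that $g$ is an ancestor of $h$ or equals $h$. We number the classes so that $g\prec h$ implies $g<h$, and write
\[
A(h)=\{g:g\preceq h\}.
\]
A set of classes is \emph{closed} if it contains $A(h)$ whenever it contains $h$. The \emph{width} of a set $S$ is the size of its largest antichain. By the theorem of \citet{D50}, $S$ can be partitioned into $\wid(S)$ chains.

A \emph{label set} $\cY$ is any family of closed sets. Its width is
\[
k=\max_{y\in\cY}\wid(y),
\]
and we assume $k\ge1$. We call $\cY$ \emph{hereditary} if every closed subset of a label is a label, that is, if partial labels are allowed. Let $\VC(\cY)$ be the VC dimension of $\cY$ as a set system on $[N]$. A shattered set is an antichain inside a label, so $\VC(\cY)\le k$. Equality holds for hereditary $\cY$, since an antichain $S\subseteq y$ is shattered by the labels $\bigcup_{h\in T}A(h)$ with $T\subseteq S$.

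For a distribution $p=(p_y)_{y\in\cY}$ and $Y\sim p$, put
\[
p(h)=\Pr(h\in Y),\qquad \maj(p)=\{h:p(h)>1/2\}.
\]
Predictions range over any family $\cR$ of subsets of $[N]$ that contains $\maj(p)$ for every $p$, for example the family of all closed sets. Given weights $w_h>0$, the loss is
\[
\ell(r,y)=\sum_{h\in r\triangle y}w_h .
\]
An optimal prediction is a geometric median of $p$ under the metric $\ell$. Since the expected loss separates over classes, $r\in\cR$ is optimal for $p$ exactly when
\begin{equation}
\label{eq:opt}
\maj(p)\subseteq r\subseteq\{h:p(h)\ge1/2\}.
\end{equation}

\begin{definition}[Convex calibration dimension]
A \emph{surrogate of dimension $d$} consists of a convex set $\cC\subseteq\R^d$, convex functions $L_y:\cC\to[0,\infty)$ for $y\in\cY$, and a map $\pred:\cC\to\cR$. It is \emph{calibrated} if, for every $p$,
\[
\inf\{\E_pL_Y(v):\pred(v)\text{ is not optimal for }p\}>\inf_{v\in\cC}\E_pL_Y(v).
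\]
The least dimension of a calibrated surrogate is denoted by $\cc(\ell)$.
\end{definition}

Calibration is equivalent to consistency of surrogate risk minimization \citep{RA16}. Throughout, $\clip(a)=\min\{1,\max\{0,a\}\}$.

\section{The Nested Median Surrogate}
\label{sec:surrogate}

\subsection{$\gamma$-Perturbed Quantiles}

Fix $B\ge1$ and $\gamma>0$. For a finite measure $\mu$ on $[0,B]$ and a level $\tau>0$, define
\[
F_{\mu,\tau}(v)=\int(v-z)_+\,d\mu(z)-\tau v .
\]
When $\tau$ is half the total mass, the minimizers of this convex function are the weighted medians. \citet{QG26} perturb the weights of a median. For our purpose it is more convenient to allow an error in the objective.

\begin{definition}[$\gamma$-perturbed quantile]
A point $v\in[0,B]$ is a \emph{$\gamma$-perturbed $\tau$-quantile} of $\mu$ if
$F_{\mu,\tau}(v)\le\min_{[0,B]}F_{\mu,\tau}+\gamma/8$.
\end{definition}

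\begin{lemma}[Stability]
\label{lem:stable}
Let $a,b\in[0,B]$, and let $v$ be a $\gamma$-perturbed $\tau$-quantile of $\mu$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu[0,a)\le\tau-\gamma$, then $v\ge a-1/8$.
\item If $\mu[0,b]\ge\tau+\gamma$, then $v\le b+1/8$.
\item Let $\mu$ have total mass at most $k$, and let $v_i$ be a $\gamma$-perturbed $\frac{ik}{R+1}$-quantile for each $i\in[R]$. If $\mu[a,b]\ge\frac{k}{R+1}+2\gamma$, then some $v_i$ lies within $1/8$ of $[a,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The right derivative of $F=F_{\mu,\tau}$ at $z$ is $\mu[0,z]-\tau$. In case (i) it is at most $-\gamma$ on $[0,a)$, so $v<a$ implies $F(v)\ge F(a)+\gamma(a-v)$. In case (ii) it is at least $\gamma$ on $[b,B)$, so $v>b$ implies $F(v)\ge F(b)+\gamma(v-b)$. This proves (i) and (ii).

For (iii), the closed interval from $\mu[0,a)+\gamma$ to $\mu[0,b]-\gamma$ lies in $(0,k)$ and has length at least $k/(R+1)$. It therefore contains one of the $R$ levels, and both (i) and (ii) apply at that level.
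\end{proof}

\subsection{From Median Programs to Convex Losses}

We describe a surrogate by a short program. Its search steps are adaptive and approximate. Its decision steps are exact, and no other step depends on their results.

\begin{definition}[Median program]
A \emph{median program} has three parts.
\begin{itemize}
\item \emph{Search steps} $i=1,\dots,D$. Step $i$ has a level $\tau_i$ and, for each label $y$, a measure $\mu_{i,y}(u_{<i})$ on $[0,B]$. This measure is a finite sum of atoms whose masses and positions are continuous functions of $u_{<i}\in[0,B]^{i-1}$.
\item \emph{Decision steps} $l=1,\dots,E$. Step $l$ has a smooth function $\psi_{l,y}:[0,B]^D\to[0,B]$ for each label $y$.
\item Continuous \emph{scores} $\theta_h:[0,B]^{D+E}\to[0,1]$ for $h\in[N]$.
\end{itemize}
A point $(u,s)\in[0,B]^{D+E}$ is a \emph{run on $p$} if each $u_i$ is a $\gamma$-perturbed $\tau_i$-quantile of $\sum_yp_y\mu_{i,y}(u_{<i})$, and each $s_l$ is a median of $\psi_{l,Y}(u)$ for $Y\sim p$. The program is \emph{correct} if, on every run on every $p$, we have $\theta_h=1$ when $p(h)>1/2$ and $\theta_h=0$ when $p(h)<1/2$.
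\end{definition}

\begin{proposition}[Nesting]
\label{prop:nest}
If there is a correct median program with $D$ search steps and $E$ decision steps, then $\cc(\ell)\le D+E$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:nest}]
\textbf{Step 1: the loss.}
The function $(u_1,\dots,u_i)\mapsto F_{\mu_{i,y}(u_{<i}),\tau_i}(u_i)$ is continuous on $[0,B]^i$ and convex in $u_i$. Its tensor-product Bernstein polynomials converge to it uniformly. They are convex in $u_i$, because for fixed $u_{<i}$ they are nonnegative combinations of univariate Bernstein polynomials of convex functions. Add $\eta u_i^2$ for a small $\eta>0$. This gives polynomials $K_{i,y}$ that are uniformly within $\gamma/32$ of the original functions and satisfy $\partial_i^2K_{i,y}\ge2\eta$ on $[0,B]^i$.

For $\eps\in(0,1)$, define on $\cC=[0,B]^{D+E}$
\begin{equation}
\label{eq:loss}
L_y(u,s)=\sum_{i=1}^D\eps^iK_{i,y}(u_1,\dots,u_i)+\eps^{D+1}\sum_{l=1}^E|s_l-\psi_{l,y}(u)|,
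\end{equation}
plus a constant that makes it nonnegative. The constants hidden in $O(\cdot)$ below do not depend on $\eps$, on $p$, or on the point of $\cC$.

\textbf{Step 2: convexity.}
The function \eqref{eq:loss} is the maximum over $\xi\in\{\pm1\}^E$ of $G_\xi(u)+\eps^{D+1}\langle\xi,s\rangle$, where
\[
G_\xi=\sum_i\eps^iK_{i,y}-\eps^{D+1}\sum_l\xi_l\psi_{l,y}.
\]
Since $K_{i,y}$ depends only on the first $i$ coordinates,
\[
\partial_a^2G_\xi\ge2\eta\eps^a-O(\eps^{a+1}),\qquad
\partial_a\partial_bG_\xi=O(\eps^{\max\{a,b\}}).
\]
Multiply row $a$ and column $a$ of the Hessian by $\eps^{-a/2}$, for every $a$. The diagonal entries become at least $2\eta-O(\eps)$, and the other entries become $O(\sqrt\eps)$. For small $\eps$ the Hessian is thus positive definite throughout the box. Every $G_\xi$ is then convex, and so is $L_y$.

\textbf{Step 3: minimizers are runs.}
Let $(u,s)$ minimize $\E_pL_Y$. Replacing $u_i$ by $v\in[0,B]$ leaves the terms before the $i$th unchanged, and changes the terms after it by $O(\eps^{i+1})$. Hence
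\[
\E_pK_{i,Y}(u_{<i},u_i)\le\E_pK_{i,Y}(u_{<i},v)+O(\eps).
\]
Take $\eps$ so small that the last term is at most $\gamma/16$. Since $F_{\mu,\tau}$ is affine in $\mu$, the point $u_i$ is then a $\gamma$-perturbed $\tau_i$-quantile of the required measure. Each $s_l$ minimizes $\E_p|s_l-\psi_{l,Y}(u)|$ exactly, so it is a median.

\textbf{Step 4: decoding.}
For $S\subseteq[N]$, let $Q_S$ be the polytope of distributions $p$ with $\maj(p)\subseteq S\subseteq\{h:p(h)\ge1/2\}$. If it is nonempty, choose $p^S$ in its relative interior and set $r_S=\maj(p^S)\in\cR$. Otherwise choose $r_S\in\cR$ arbitrarily.

The prediction $r_S$ satisfies \eqref{eq:opt} for every $p\in Q_S$. The right inclusion follows from $r_S\subseteq S$. For the left one, let $h\in\maj(p)$. The affine function $q\mapsto q(h)-1/2$ is nonnegative on $Q_S$ and positive at $p$, so it is positive at $p^S$.

Define $\pred(u,s)=r_S$ with $S=\{h:\theta_h(u,s)>1/2\}$, and fix $p$. Consider the relatively open subset of $\cC$ on which $\theta_h>1/2$ whenever $p(h)>1/2$, and $\theta_h<1/2$ whenever $p(h)<1/2$. On this set $p\in Q_S$, so $\pred$ is optimal. By Step 3 the set contains every minimizer. Its complement is compact and $\E_pL_Y$ is continuous, which proves calibration.
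\end{proof}

The domain can also be taken to be all of $\R^{D+E}$. The functions $L_y$ are $\Lambda$-Lipschitz on $\cC$ for some $\Lambda$. Extend them to convex $\Lambda$-Lipschitz functions, add $\Lambda\dist(\cdot,\cC)$, and project onto $\cC$ before decoding. Projection does not increase any of the new losses, so calibration is preserved.

\paragraph{Connection to classical surrogates.}
Familiar surrogates are programs with no search steps. If the taxonomy is a chain, one decision step with $\psi_y=|y|$ gives the absolute loss of ordinal regression. Taking $N$ decision steps with $\psi_{h,y}=\ind\{h\in y\}$ gives a one-versus-all method. Search steps let a few decision steps be assigned to different chains for different distributions.

\section{Width and the Calibration Guarantee}
\label{sec:main}

\begin{theorem}
\label{thm:main}
For every taxonomy, every label set $\cY$ of width $k$, and all positive weights,
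\[
\VC(\cY)\le\cc(\ell)\le12k^2+2k .
\]
In particular, $k\le\cc(\ell)\le12k^2+2k$ when $\cY$ is hereditary.
\end{theorem}

The taxonomy itself may have arbitrarily large width. Only the individual labels are restricted. For a fixed $p$, the classes with $p(h)\ge1/2$ can be covered by $2k$ chains, and one exact median per chain would decide them all. The difficulty is that the surrogate has to find these chains.

We write sets of classes as words and use quantiles to find frequent prefixes. In a tree this succeeds at once, because $A(h)$ is a prefix of $A(x)$ whenever $h\preceq x$. In a general taxonomy, the other ancestors of $x$ may be interleaved with those of $h$. Lemma~\ref{lem:window} shows that each such intrusion uses up width, and this lets us recover $A(h)$ in $k$ rounds.

From now on $B=2^N$ and $\gamma=1/(40k)$, so that
\begin{equation}
\label{eq:gamma}
\frac{k}{4k+1}+2\gamma\le\frac14,\qquad \frac{k}{2k+1}+2\gamma\le\frac12 .
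\end{equation}

\subsection{Testing a Prefix}

Identify a subset of $[N]$ with the word that lists its elements in increasing order. Number all such words $1,\dots,B$ lexicographically, and let $\delta_S$ be the unit mass at the number of the word $S$.

For a nonempty word $J$, the words with prefix $J$ have consecutive numbers. Let $I_J$ be the real interval they span. If $J'$ is a prefix of $J$, then $I_J\subseteq I_{J'}$. If neither is a prefix of the other, then $I_J$ and $I_{J'}$ are at distance at least $1$.

Choose a smooth $\beta_J:\R\to[0,1]$ that equals $1$ within distance $1/4$ of $I_J$ and vanishes at distance $1/2$ or more. Define
\begin{align*}
\chi_y(m)&=\sum_{\emptyset\ne J\subseteq y}\beta_J(m),\\
\kappa_J(m,s)&=\clip\bigl(2-8\dist(m,I_J)\bigr)\cdot\clip\bigl(2-8(|J|-s)\bigr).
\end{align*}
The words $J$ with $\beta_J(m)>0$ are prefixes of one another, so $0\le\chi_y\le N\le B$. For $m\in[B]$, the value $\chi_y(m)$ is the length of the longest prefix of word number $m$ that is contained in $y$.

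\begin{lemma}[Prefix test]
\label{lem:test}
Let $J$ be a nonempty word, $m\in[0,B]$, and $Y\sim p$. Let $\pi=\Pr(J\subseteq Y)$, and let $\nu$ be the law of $\chi_Y(m)$.
\begin{enumerate}[label=(\roman*)]
\item Let $s$ be a $\gamma$-perturbed $(\frac12+\gamma)$-quantile of $\nu$. If $\dist(m,I_J)\le1/8$ and $\pi\ge1/2$, then $\kappa_J(m,s)=1$. If $\pi\le1/2-2\gamma$, then $\kappa_J(m,s)=0$.
\item Let $s$ be a median of $\nu$. If $\dist(m,I_J)\le1/8$ and $\pi>1/2$, then $\kappa_J(m,s)=1$. If $\pi<1/2$, then $\kappa_J(m,s)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
If $\dist(m,I_J)\ge1/4$, then $\kappa_J(m,s)=0$ and there is nothing to prove. Otherwise $\beta_{J'}(m)=1$ for all $|J|$ nonempty prefixes $J'$ of $J$, and $\beta_{J'}(m)=0$ unless $J'$ is a prefix or an extension of $J$. Thus $\chi_y(m)\ge|J|$ when $J\subseteq y$. When $J\not\subseteq y$, only proper prefixes contribute, and $\chi_y(m)\le|J|-1$. Therefore
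\[
\nu[0,|J|)=\nu[0,|J|-1]=1-\pi .
\]
In (i), Lemma~\ref{lem:stable} gives $s\ge|J|-1/8$ in the first case and $s\le|J|-7/8$ in the second. In (ii), we have $s\ge|J|$ in the first case and $s\le|J|-1$ in the second.
\end{proof}

\subsection{Finding the Likely Classes}

For a class $h$ and an integer $j\ge0$, define
\[
t_j(h)=\min\bigl\{t\in[N+1]:\wid\bigl(A(h)\cap[t,N]\bigr)\le j\bigr\}.
\]
Then $t_0(h)=h+1$, and $t_k(h)=1$ whenever $h$ belongs to a label.

\begin{lemma}[Common window]
\label{lem:window}
Let $h\preceq x$ and $j\ge1$. Then $A(h)$ and $A(x)$ have the same elements $g$ in the range $t_j(x)\le g<t_{j-1}(h)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
We have $A(h)\subseteq A(x)$. Suppose that $g\in A(x)\setminus A(h)$ and $g<t_{j-1}(h)$. Then $A(h)\cap[g,N]$ contains an antichain $S$ of size $j$. The class $g$ is not an ancestor of a member of $S$, since $g\notin A(h)$. It is not a descendant of one, since its number is smaller. So $S\cup\{g\}$ is an antichain of size $j+1$ in $A(x)\cap[g,N]$, which means that $g<t_j(x)$.
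\end{proof}

\begin{lemma}[Search]
\label{lem:search}
There are $8k^2$ search steps and continuous functions $c_0(g):[0,B]^{8k^2}\to[0,1]$, for $g\in[N]$, such that on every run on every $p$,
\[
p(g)\ge\frac12\ \Longrightarrow\ c_0(g)=1,\qquad
p(g)\le\frac{k}{2k+1}\ \Longrightarrow\ c_0(g)=0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
We use rounds $j=k,k-1,\dots,1$, each with $8k$ search steps. Round $j$ receives continuous $[0,1]$-valued functions $c_j(g)$ of the earlier coordinates and produces the functions $c_{j-1}(g)$. We start from $c_k=0$ and maintain two properties on every run.
\begin{itemize}[leftmargin=3.5em]
\item[(A$_j$)] If $p(h)\ge1/2$, then $c_j(g)=1$ for all $g\in A(h)$ with $g<t_j(h)$.
\item[(B$_j$)] If $p(g)\le k/(2k+1)$, then $c_j(g)=0$.
\end{itemize}
Both hold for $j=k$, and for $j=0$ they give the lemma.

Think of $c_j(g)=1$ as saying that $g$ is confirmed. In each chain of a label, we take the deepest class $x$ whose ancestors before $t_j(x)$ are all confirmed. The chain votes for the word $A(x)$, read from its first unconfirmed class. Steps 1 and 2 give a continuous version of this rule, in which the vote for $x$ is split between at most two starting points.

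\textbf{Step 1: starting points.}
For $x\in[N]$ and $t\in[N+1]$, let
\[
\rho_x(t)=\min\{c_j(g):g\in A(x),\ g<t\},\qquad
\sigma_x(t)=\clip\bigl((2N+4)\rho_x(t)-t\bigr),
\]
where an empty minimum is $1$. Set $\sigma_x(N+2)=0$ and $\omega_x(t)=\sigma_x(t)-\sigma_x(t+1)$. Note that
\begin{equation}
\label{eq:saturate}
\rho_x(t)\ge1/2\ \Longrightarrow\ \sigma_x(t)=1 .
\end{equation}
The argument of $\clip$ drops by at least $1$ when $t$ increases by $1$. So $\sigma_x$ is nonincreasing from $1$ to $0$, with at most one entry in $(0,1)$. Hence $\omega_x$ is a probability vector on $[N+1]$ with at most two nonzero entries.

\textbf{Step 2: the search steps.}
Let $e(x)=\rho_x(t_j(x))$. Fix a partition of each label $y$ into at most $k$ chains. For a chain $C$ and $\lambda\in[1/2,1]$, let $x(C,\lambda)$ be the last element $x\in C$ with $e(x)\ge\lambda$. Define
\[
\mu_y=\sum_{C}\E_\lambda\left[\sum_{t=1}^{N+1}\omega_{x(C,\lambda)}(t)\,\delta_{A(x(C,\lambda))\cap[t,N]}\right].
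\]
Here $C$ ranges over the chains of $y$, the variable $\lambda$ is uniform on $[1/2,1]$, and the bracket is zero if $x(C,\lambda)$ does not exist.

The total mass of $\mu_y$ is at most $k$. The event $x(C,\lambda)=x$ says that $\lambda\le e(x)$ and $\lambda>e(x')$ for all later $x'\in C$. Its probability is continuous in $c_j$, and hence so are the masses of $\mu_y$.

For each $i\in[4k]$ we take two search steps. The first returns $m_i$, using the measures $\mu_y$ and the level $ik/(4k+1)$. The second returns $m_i'$, using a unit mass at $\chi_y(m_i)$ and the level $1/2+\gamma$. We then set
\begin{equation}
\label{eq:update}
c_{j-1}(g)=\min\Bigl\{1,\ (2N+4)\,c_j(g)+\sum_{i=1}^{4k}\sum_{J\ni g}\kappa_J(m_i,m_i')\Bigr\}.
\end{equation}

\textbf{Step 3: proof of (B$_{j-1}$).}
Let $p(g)\le k/(2k+1)$. By \eqref{eq:gamma}, every word $J\ni g$ has $\Pr(J\subseteq Y)\le1/2-2\gamma$. Lemma~\ref{lem:test}(i) and (B$_j$) show that $c_{j-1}(g)=0$.

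\textbf{Step 4: proof of (A$_{j-1}$).}
Let $p(h)\ge1/2$, and choose $t$ with $\omega_h(t)\ge1/2$. Then $\sigma_h(t)>0$, so $(2N+4)\rho_h(t)>1$. By \eqref{eq:update}, $c_{j-1}(g)=1$ for all $g\in A(h)$ with $g<t$. It remains to treat the classes in
\[
J=\{g\in A(h):t\le g<t_{j-1}(h)\}.
\]
We may assume that $J$ is nonempty, so $t+1\le t_{j-1}(h)$.

Let $y$ be a label containing $h$, let $C$ be its chain containing $h$, and let $\lambda\in[1/2,1]$. By (A$_j$) we have $e(h)=1$. Thus $x=x(C,\lambda)$ exists and satisfies $h\preceq x$ and $e(x)\ge1/2$.

By Lemma~\ref{lem:window}, every $g\in A(x)\setminus A(h)$ with $g<t_{j-1}(h)$ satisfies $g<t_j(x)$, and therefore $c_j(g)\ge1/2$. It follows that
\[
\min\{\rho_x(t'),1/2\}=\min\{\rho_h(t'),1/2\}\qquad\text{for all }t'\le t_{j-1}(h).
\]
By \eqref{eq:saturate}, $\sigma_x(t')=\sigma_h(t')$ for these $t'$. In particular,
\[
\omega_x(t)=\omega_h(t)\ge1/2 .
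\]
This forces $\sigma_x(t+1)<1$. Since $\sigma_x(t_j(x))=1$ by \eqref{eq:saturate}, we get $t\ge t_j(x)$. Lemma~\ref{lem:window} now shows that $J$ is a prefix of $A(x)\cap[t,N]$.

Consequently $\mu_y(I_J)\ge1/2$ for every label $y\ni h$, and $\sum_yp_y\mu_y(I_J)\ge1/4$. By \eqref{eq:gamma} and Lemma~\ref{lem:stable}(iii), some $m_i$ lies within $1/8$ of $I_J$. Since $J\subseteq A(h)$, we have $\Pr(J\subseteq Y)\ge1/2$. Lemma~\ref{lem:test}(i) gives $\kappa_J(m_i,m_i')=1$, so $c_{j-1}(g)=1$ for all $g\in J$.
\end{proof}

\subsection{Deciding at the Exact Threshold}

The search says nothing about classes whose probability is slightly below $1/2$. We remove this ambiguity with exact medians along chains. A chain partition cannot vary continuously with the search coordinates, so we keep $2k+1$ groups of decision steps and ensure that one group is always usable.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
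\textbf{Step 1: a colored cover.}
Take the $D=8k^2$ search steps of Lemma~\ref{lem:search}, and define
\[
z_h(u)=\clip\Bigl((N+1)\min_{g\in A(h)}c_0(g)-h\Bigr).
\]
Call $h$ \emph{fractional} at $u$ if $0<z_h(u)<1$. If $h\prec h'$, the argument of $\clip$ for $h$ exceeds that for $h'$ by at least $1$. So the fractional classes form an antichain.

On a run, $p(h)\ge1/2$ implies $z_h=1$, because every ancestor of $h$ also has probability at least $1/2$. Moreover, $z_h>0$ implies $p(h)>k/(2k+1)$. The probabilities of the classes in an antichain sum to at most $k$. Hence, on a run, the set $\{h:z_h>0\}$ has width at most $2k$, and at most $2k$ classes are fractional.

For each $S\subseteq[N]$ of width at most $2k$, let $U_S$ be the set of $u\in[0,B]^D$ at which at most $2k$ classes are fractional and
\[
\min_{h\in S}z_h(u)-\max_{h\notin S}z_h(u)\ge\frac1{2k+1}.
\]
An empty minimum is $1$ and an empty maximum is $0$. These sets are compact and have three properties.
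\begin{enumerate}[label=(\alph*)]
\item If $u\in U_S$, then $\{h:z_h=1\}\subseteq S\subseteq\{h:z_h>0\}$.
\item On every run, $u$ lies in some $U_S$. Indeed, the fractional values cut $[0,1]$ into at most $2k+1$ gaps, and we take $S$ to be the classes whose values lie above a longest gap.
\item If $S\ne S'$ and $|S|\equiv|S'|\pmod{2k+1}$, then $U_S\cap U_{S'}=\emptyset$. Indeed, at a common point $S$ and $S'$ would be upper level sets of $z$. They would be nested and, by (a), differ in between $1$ and $2k$ classes.
\end{enumerate}

Call $|S|\bmod(2k+1)$ the \emph{color} of $S$. By (c), there are smooth functions $\phi_S:\R^D\to[0,1]$, equal to $1$ on a neighborhood of $U_S$, whose supports are disjoint within each color. Choose also continuous $\tilde\phi_S:\R^D\to[0,1]$ that equal $1$ on $U_S$ and vanish wherever $\phi_S<1$.

\textbf{Step 2: the decision steps.}
Partition each $S$ into chains $C_{S,1},\dots,C_{S,2k}$, some possibly empty. For each color $a$ and each $l\in[2k]$, take a decision step with coordinate $s_{a,l}$ and
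\[
\psi_{(a,l),y}(u)=\sum_{S\text{ of color }a}\phi_S(u)\,|y\cap C_{S,l}| .
\]
If $S$ has color $a$ and $h$ is the $b$th element of $C_{S,l}$, put
\[
\theta_{h,S}=\tilde\phi_S(u)\clip(s_{a,l}-b+1).
\]
Let $\theta_h=\max_{S\ni h}\theta_{h,S}$.

Consider a run with $\tilde\phi_S(u)>0$. Then $s_{a,l}$ is a median of $|Y\cap C_{S,l}|$. Since $Y$ is closed, this integer is at least $b$ exactly when $h\in Y$. Therefore $s_{a,l}\ge b$ if $p(h)>1/2$, and $s_{a,l}\le b-1$ if $p(h)<1/2$.

It follows that $\theta_h=0$ when $p(h)<1/2$. When $p(h)>1/2$, choose $S$ with $u\in U_S$ by (b). Then $h\in S$ by (a), and $\theta_{h,S}=1$. The program is correct, and Proposition~\ref{prop:nest} gives
\[
\cc(\ell)\le8k^2+2k(2k+1)=12k^2+2k .
\]

\textbf{Step 3: the lower bound.}
Let $S$ be shattered, and let $p$ be uniform on $2^{|S|}$ labels with distinct traces on $S$. Given a calibrated surrogate of dimension $d$, take $g_y\in\R^d$ and $r$ from Lemma~\ref{lem:flat}.

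Let $\nu$ be a real vector indexed by these labels, with $\sum_y\nu_yg_y=0$. For small $\eps$ of either sign, $r$ is optimal for the normalization of $p+\eps\nu$. Fix $h\in S$, so that $p(h)=1/2$. By \eqref{eq:opt}, the number $\eps\sum_y\nu_y(\ind\{h\in y\}-1/2)$ is nonnegative if $h\in r$ and nonpositive otherwise. Since $\eps$ may have either sign, it is zero.

Thus the $|S|$ orthogonal vectors $(\ind\{h\in y\}-1/2)_y$ lie in the row space of the matrix with columns $g_y$. That matrix has $d$ rows, so $d\ge|S|$.
\end{proof}

\begin{remark}[The price of low dimension]
\label{rem:price}
The excess surrogate risk that can be tolerated shrinks as the label set grows, and this is unavoidable. Suppose that a surrogate of dimension $d$ takes values in $[0,1]$. Suppose also that every $v$ with $L_y(v)<\inf L_y+\delta$ is decoded as $y$, where $0<\delta\le1$. For $0<t<\delta$, choose $v_y$ with $L_y(v_y)<\inf L_y+\delta-t$, and let $P$ be the convex hull of these points. By convexity, all of $(1-t)v_y+tP$ is decoded as $y$. These subsets of $P$ are disjoint, so comparing volumes as in \citet{DG62} gives $|\cY|t^d\le1$. Hence $\delta\le|\cY|^{-1/d}$.
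\end{remark}

\section{Results for Specific Hierarchies}
\label{sec:specific}

\subsection{Tree-Shaped Taxonomies}

A taxonomy is a \emph{forest} if every $A(h)$ is a chain. The width of a label is then its number of most specific classes, and one round of search is enough.

\begin{proposition}[Forests]
\label{prop:forest}
If the taxonomy is a forest and $\cY$ has width $k$, then $\cc(\ell)\le4k$. If $\cY$ is also hereditary, then $k\le\cc(\ell)\le4k$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:forest}]
Let $\mu_y=\sum_x\delta_{A(x)}$, where $x$ ranges over the at most $k$ $\preceq$-maximal elements of $y$. For each $i\in[2k]$, take a search step $m_i$ with measures $\mu_y$ and level $ik/(2k+1)$. Take also a decision step $s_i$ with $\psi_{i,y}=\chi_y(m_i)$. Let $\theta_h=\max_i\kappa_{A(h)}(m_i,s_i)$.

We have $\Pr(A(h)\subseteq Y)=p(h)$. So Lemma~\ref{lem:test}(ii) gives $\theta_h=0$ when $p(h)<1/2$.

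Suppose that $p(h)>1/2$. In a forest, $A(h)$ is a prefix of $A(x)$ whenever $h\preceq x$. Hence $\sum_yp_y\mu_y(I_{A(h)})>1/2$. By \eqref{eq:gamma} and Lemma~\ref{lem:stable}(iii), some $m_i$ lies within $1/8$ of $I_{A(h)}$, and Lemma~\ref{lem:test}(ii) gives $\theta_h=1$. The upper bound follows from Proposition~\ref{prop:nest}, and the lower bound from Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Tree distance]
\label{cor:tree}
Let labels and predictions be the nodes of a finite tree with positive edge lengths, and let the loss be their distance. The convex calibration dimension is at most $4$. It is at least $2$ unless the tree is a path.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
Root the tree. Take the non-root nodes as classes, each weighted by the length of the edge to its parent. Represent a node $x$ by $A(x)$ and the root by $\emptyset$. Then $\ell$ is the tree distance and $k=1$. Any two classes in $\maj(p)$ occur together in some label, so $\maj(p)$ is a closed chain and represents a node. Proposition~\ref{prop:forest} gives the upper bound.

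The lower bound follows the treatment of the reject option in \citet{FFW21}. Let $p$ be uniform on three neighbors of a node $x$. Then $x$ is the only optimal prediction. If dimension one were possible, Lemma~\ref{lem:flat} would give a full chord of the probability triangle, passing through its center, on which all three probabilities are at most $1/2$. Both ends of this chord would be midpoints of sides. But the chord through a midpoint and the center ends at a vertex.
\end{proof}

As a second example, consider predicting a rooted phylogeny on $m\ge3$ species. A phylogeny is a family of subsets of the species, each of size between $2$ and $m-1$, any two of which are nested or disjoint. The Robinson--Foulds loss is the size of the symmetric difference, and $\maj(p)$ is the majority-rule consensus tree \citep{BM86}. With the trivial order, this label set is hereditary and has width $m-2$. Its calibration dimension therefore lies between $m-2$ and $4(m-2)$, whereas the rank bound is $2^m-m-2$.

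\subsection{Label Sets Defined by Constraints}

We now drop the assumption that a taxonomy is given. Suppose instead that the valid labels are specified by constraints on pairs of classes, such as ``$h$ implies $g$'', ``not both $g$ and $h$'', or ``at least one of $g$ and $h$''.

\begin{corollary}[Pairwise constraints]
\label{cor:pair}
Let $\cY\subseteq2^{[N]}$ be the solution set of constraints that each involve at most two classes. Let $\cR=\cY$ and $v=\VC(\cY)\ge1$. Then
\[
v\le\cc(\ell)\le12v^2+2v .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:pair}]
Replace every set by its symmetric difference with one fixed label, so that $\emptyset\in\cY$. Delete classes that never occur, and merge classes that occur in exactly the same labels, adding their weights. These operations preserve the loss, the VC dimension, and the form of the constraints.

Declare $g\preceq h$ when every label containing $h$ contains $g$. This is a partial order for which all labels are closed. Note that a set is a label as soon as it agrees with some label on each pair of classes.

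Let $r$ be a closed subset of a label $y$. On a pair inside $r$ it agrees with $y$, and on a pair outside $r$ it agrees with $\emptyset$. If $g\in r$ and $h\notin r$, then $h\not\preceq g$, so some label contains $g$ but not $h$. Hence $\cY$ is hereditary, and its width is $v$.

Finally, $\maj(p)$ agrees with $\emptyset$ on any pair outside it. On any other pair, $Y$ agrees with $\maj(p)$ on one class with probability above $1/2$, and on the other with probability at least $1/2$. So some label agrees on both. Thus $\maj(p)\in\cY$, and Theorem~\ref{thm:main} applies.
\end{proof}

Every finite median graph, with its shortest-path distance, has this form, and $v$ is the dimension of its largest cube \citep{BC08}. The next result shows that pairs cannot be replaced by triples.

\begin{proposition}[Impossibility for triples]
\label{prop:triple}
For every prime power $n$ there is a label set on $N=n^2+n+1$ classes, defined by constraints on three classes at a time, such that $\VC(\cY)=2$ and, with $\cR=2^{[N]}$,
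\[
\cc(\ell)\ge n^{1/3}/4 .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:triple}]
Let the classes be the points of the projective plane of order $n$. Forbid each noncollinear triple, and require any two points of a collinear triple to imply the third. The labels are $\emptyset$, the singletons and the lines. Any two points are shattered, and no three are.

Let $p$ be uniform on the lines, and let all norms below be taken under uniform distributions. Since $p(h)=(n+1)/N<1/2$, the only optimal prediction is $\emptyset$. Given a calibrated surrogate of dimension $d$, Lemma~\ref{lem:flat} yields $g_y\in\R^d$ such that $q(h)\le1/2$ for all $h$ and all distributions $q$ on lines with $\sum_yq_yg_y=0$. By linear programming duality, for each point $h$ there is $v_h\in\R^d$ with
\[
f_h(y):=\langle v_h,g_y\rangle\ge\ind\{h\in y\}-1/2\qquad\text{for every line }y .
\]
Each $f_h$ has mean zero and is at least $-1/2$, so $\|f_h\|_1\le1$. These functions span a space of dimension at most $d$. An Auerbach basis of that space gives $f_h=\sum_ia_i(h)b_i$, with at most $d$ terms, $\|b_i\|_1=1$ and $|a_i(h)|\le1$.

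Call a line \emph{good} if $\sum_i|b_i(y)|\le4d$. By Markov's inequality, at least $3/4$ of the lines are good. Let $f_h'$ and $b_i'$ agree with $f_h$ and $b_i$ on good lines and vanish elsewhere. The average of $f_h'(y)$ over incident pairs $h\in y$ is at least $3/8$. Its average over all pairs is at most $1/8$, since $f_h$ has mean zero and is at least $-1/2$ on the other lines.

The incidence matrix $M$ satisfies $MM^\top=nI+\mathbf1\mathbf1^\top$, so its singular values are $n+1$ and $\sqrt n$. The two averages therefore differ by at most
\[
\frac{\sqrt n}{n+1}\sum_i\|a_i\|_2\|b_i'\|_2\le\frac{d\sqrt{4d}}{\sqrt n}.
\]
Thus $1/4\le2d^{3/2}/\sqrt n$, which gives the claim.
\end{proof}

\section{Conclusion}

The number of outputs needed for consistent convex hierarchical classification is controlled by the width of the labels and does not grow with the taxonomy. Median stability makes this possible, because it lets an adaptive search tolerate the perturbations needed for joint convexity.

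Our bounds determine the dimension up to a factor of four for hereditary label sets on forests, and up to a square on general taxonomies. We have not determined whether the square is necessary, or which of $2$, $3$ and $4$ is the worst case for tree distance. The nested surrogate is also poorly conditioned. Remark~\ref{rem:price} shows that some loss of conditioning is forced, and the best tradeoff between dimension and excess risk bounds for general taxonomies remains open.

\appendix
\section{Technical Lemma}

The following lemma is the method of \citet{RA16} and \citet{FFW21}. We include a proof that does not assume that minimizers exist.

\begin{lemma}[Flats]
\label{lem:flat}
Suppose that $\ell$ has a calibrated surrogate of dimension $d$, and let $p$ have support $\cY'$. Then there are vectors $g_y\in\R^d$, for $y\in\cY'$, with $\sum_yp_yg_y=0$, and a prediction $r\in\cR$ that is optimal for every distribution $q$ on $\cY'$ with $\sum_yq_yg_y=0$.
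\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Suppose that the domains of finitely many proper convex functions $f_y$ have a common relative interior point. Then
\[
\Bigl(\sum_yf_y\Bigr)^*(0)=\min\Bigl\{\sum_yf_y^*(x_y):\sum_yx_y=0\Bigr\},
\]
and the minimum is attained \citep[Theorem~16.4]{R70}. Apply this to $f_y=p_yL_y$, extended by $+\infty$ outside $\cC$. We obtain affine functions $a_y\le L_y$ on $\cC$, with gradients $g_y$, such that $\sum_yp_ya_y$ is the constant $\inf_{\cC}\E_pL_Y$.

Take a minimizing sequence $(v_i)$ for $p$ on which $\pred$ has a constant value $r$. Then $L_y(v_i)-a_y(v_i)\to0$ for every $y\in\cY'$. If $\sum_yq_yg_y=0$, then $\sum_yq_ya_y$ is a constant lower bound on $\E_qL_Y$, and $\E_qL_Y(v_i)$ converges to it. So $(v_i)$ is also a minimizing sequence for $q$, and calibration makes $r$ optimal for $q$.
\end{proof}

\end{document}
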